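# Absence of a glass phase in partially symmetric nonlinear recurrent networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy network with symmetric random couplings is expected to freeze into a spin glass. It was predicted in the 1980s that any departure from symmetry prevents this, but exact results have been limited to spherical models. Two theorems are proved here for nonlinear units with coupling strength $g$, reciprocal correlation $0\le\eta<1$, and arbitrarily weak noise, with the size taken to infinity before the time. If $\eta g<1$, then in every quasi-stationary regime the network forgets its history, its response has an exponential tail, and its linear-equivalent network is strictly stable. This excludes the standard aging scenario arbitrarily close to symmetry, with no ansatz for the slow dynamics. Quasi-stationarity itself is a hypothesis. If $4\eta g^2<1$, a range that extends past the linear instability for every $\eta<1$, that hypothesis is not needed, and memory decays exponentially, uniformly in time. Both theorems rest on a one-sided form of linear equivalence.

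## I. Introduction

Cortical connectivity is partially symmetric, in that reciprocal connections are more frequent than chance predicts [1]. Random network theory gives different answers at the two extremes. Independent couplings produce activity that decorrelates in a finite time [2]. Symmetric couplings produce a spin glass, in which each unit acquires a frozen, history-dependent mean and the dynamics age [3,4]. In between, timescales grow rapidly with the degree of symmetry [5]. The question is whether they diverge before symmetry is exact.

Hertz, Grinstein, and Solla [6] and Crisanti and Sompolinsky [7] predicted that, at any positive noise level, they do not. The prediction is exact in the spherical model, whose units are linear [7,8]. A frozen state would have to be marginally stable, and a marginal nonreciprocal linear network amplifies noise without bound. For nonlinear units the question has remained open. Simulations show aging at weak asymmetry over accessible times [9], and glassy states survive asymmetry in $p$-spin models [10]. The rigorous results that we know concern bounded time intervals [11] or spherical models [12].

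Linear equivalence suggests how to carry the spherical argument over. Shen and Hu [13] proposed, and Clark [14] derived with a cavity method, that a nonlinear network has the covariance matrix of a noise-driven linear network. When units have frozen means, each linear unit has its own transfer function [14]. That derivation treats independent couplings, assumes ergodicity, and leaves partial symmetry as an open direction. Here we reverse its logic and use the linear-equivalent network to *prove* ergodicity.

There are two obstacles. The effective transfer functions are determined self-consistently and could be singular at zero frequency, which is how the symmetric glass avoids the divergence. In addition, a frozen state could be held in place by a response to the remote past. We rule out both.

The paper is organized as follows. The rest of **Sec. I** defines the model and states the results. **Sec. II** describes the large-$N$ limit. **Sec. III** proves the form of linear equivalence that we need. **Sec. IV** treats quasi-stationary regimes, and **Sec. V** proves forgetting without stationarity. **Sec. VI** discusses related work and what remains open. The appendices prove the two lemmas of Sec. II.

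### A. Model and dynamics

The network has $N$ units, with activities $\phi_i=f(x_i)$ and dynamics

$$
dx_i=\Big[-V(x_i)+b_i+\sum_{j}J_{ij}\phi_j\Big]dt+\sigma\,dB_i .
\tag{1}
$$

The $B_i$ are independent Brownian motions, and $\sigma>0$. The standing assumptions are these.

- The couplings are centered and jointly Gaussian, with $\mathbb E J_{ij}J_{kl}=g^2(\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk})/N$, where $g>0$ and $0\le\eta<1$.
- The derivatives $f'$ and $V'$ are bounded and Lipschitz, with $0\le f'\le1$ and $V'\ge1$.
- The biases $b_i$ and the initial conditions $x_i(0)$ are each i.i.d. with finite variance. Couplings, biases, initial conditions, and noise are independent.
- The limiting mean square activity is bounded, $C_0=\sup_tC(t,t)<\infty$, with $C$ defined below.

The choice $V(x)=x$, $f=\tanh$ is the noise-driven rate model of Ref. [2]. The choice $f(x)=x$ is a soft-spin Sherrington–Kirkpatrick model with a convex single-site potential. The last assumption holds if $f$ is bounded. By Itô's formula, it also holds for soft spins with $\liminf_{|x|\to\infty}V'(x)>g(1+\eta)$.

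We speak of *sign-flip symmetry* when $f$ and $V$ are odd, $b_i=0$, and the initial law is symmetric. If moreover $f'(0)=V'(0)=1$, the origin is linearly unstable for $g>1/(1+\eta)$.

### B. Correlation, response, and overlap

For random vectors, write $\langle\mathbf u,\mathbf v\rangle_N=N^{-1}\mathbb E\,\mathbf u\cdot\mathbf v$. The correlation and response functions are defined by

$$
C(t,u)=\lim_{N}\langle\boldsymbol\phi(t),\boldsymbol\phi(u)\rangle_N,\qquad
\sigma\!\int_0^u\! S(t,u')\,du'=\lim_N\langle\boldsymbol\phi(t),\mathbf B(u)-\mathbf B(0)\rangle_N .
$$

By Gaussian integration by parts, $S$ is the mean response of a unit to its own input.

Let $\mathbf m_s(t)$ be the expectation of $\boldsymbol\phi(t)$ given $\mathbf J$, $\mathbf b$, and the history up to time $s$. Let $\mathbf m_-(t)$ be its expectation given only $\mathbf J$ and $\mathbf b$. Define

$$
Q_s(t,u)=\lim_N\langle\mathbf m_s(t),\mathbf m_s(u)\rangle_N,
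$$

and define $Q_-$ likewise. All these limits exist (Sec. II). The quantity $Q_s$ is the overlap of two trials that separate at time $s$ [15], and $Q_-$ is the overlap of two independent trials. The network is *glassy* if $Q_{t-\tau}(t,t)-Q_-(t,t)$ stays bounded away from zero as $t\to\infty$ and then $\tau\to\infty$.

We call a sequence $t_n\to\infty$ *quasi-stationary* if there are functions $C_\star,S_\star$ and a number $q$ such that, for all real $u\ge u'$,

$$
\begin{gathered}
C(t_n+u,t_n+u')\to C_\star(u-u'),\qquad S(t_n+u,t_n+u')\to S_\star(u-u'),\\
\lim_{\tau\to\infty}\limsup_{n}\big|Q_{t_n-\tau}(t_n+u,t_n+u')-q\big|=0 .
\end{gathered}
\tag{2}
$$

In words, on windows of fixed length the network fluctuates in a stationary way around a fixed pattern. The mean square $q$ of this pattern is the Edwards–Anderson parameter. This is the usual starting point of mean-field theories of glassy dynamics [3,4]. It places no restriction on lags that diverge with $n$. In particular, it allows aging, any hierarchy of slow timescales, and a nonvanishing integrated response to the remote past.

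### C. Results

> **Theorem 1 (no quasi-stationary glass).** Suppose that $\eta g<1$, and let $(t_n)$ be quasi-stationary.
>
> (a) We have $q=\lim_nQ_-(t_n,t_n)=\lim_{u\to\infty}C_\star(u)$. Under sign-flip symmetry, $q=0$.
>
> (b) For some $\varepsilon>0$, $\int_0^\infty e^{\varepsilon u}S_\star(u)\,du<\infty$.
>
> (c) Let $\chi=\int_0^\infty S_\star$, $\mathbf m=\mathbf m_{t_n-\tau}(t_n)$, and $\mathbf y=\mathbf b+\mathbf J\mathbf m-\eta g^2\chi\,\mathbf m$. There is a function $M$ with bounded Lipschitz derivative such that
> $$
> \frac1N\mathbb E\sum_i\big(m_i-M(y_i)\big)^2\to0,\qquad \limsup\ \frac{g^2}N\,\mathbb E\sum_iM'(y_i)^2<1,
> $$
> where $N\to\infty$, then $n\to\infty$, then $\tau\to\infty$.

Part (c) extends the mean-field equation and the strict stability condition of Ref. [14] to partial symmetry, where an Onsager term appears.

The theorem applies at any fixed $g\in(1/2,1]$ for *every* $\eta<1$. At $\eta=1$, confined soft spins with these couplings and weak noise are expected to be glassy. For soft spins with $V'\le2$, the confinement condition above already implies $\eta g<1$.

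> **Theorem 2 (exponential forgetting).** Suppose that $4\eta g^2<1$. There are $K,\varepsilon>0$ such that, for all $0\le s\le t$,
> $$
> Q_s(t,t)-Q_-(t,t)+\big|C(t,s)-Q_-(t,s)\big|\le Ke^{-\varepsilon(t-s)} .
> $$

No stationarity is assumed here. Since $2\sqrt\eta<1+\eta$, the theorem covers linearly unstable networks for every $\eta<1$. Below, $K$ denotes a constant that may change from line to line.

## II. Single-site description

We encode the limit $N\to\infty$ in the probability space of a typical unit. The construction is an operator form of the state evolution of Refs. [16,17].

Start each Brownian motion at time $-1$, and realize $x(0)$ as a function of $B(0)-B(-1)$. The *site variables* are $b$, $B$, and countably many spare Brownian motions. Let $\mathcal F_0$ be the $\sigma$-field they generate. Obtain $\mathcal F_{k+1}$ by adjoining to $\mathcal F_k$ an independent isonormal Gaussian process indexed by $L^2(\mathcal F_k)\ominus L^2(\mathcal F_{k-1})$, where $L^2(\mathcal F_{-1})=\{0\}$.

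Let $H=L^2(\bigvee_k\mathcal F_k)$, with norm $\|\cdot\|$. The adjoined processes combine into a linear isometry $W:H\to H$. The variables $Wu$ are centered, jointly Gaussian, and independent of the site variables. The couplings are represented by

$$
\mathcal J=g\,(W+\eta W^*).
$$

The first term is the cavity field, and the second is the reaction term. Let $x_t$ and $\phi_t=f(x_t)$ solve Eq. (1) in $H$, with $\mathcal J$ in place of $\mathbf J$. The solution exists and is unique because the drift is Lipschitz on $H$.

For $s\ge-1$, let $\mathcal G_s$ be the smallest $\sigma$-field that contains $b$ and $(B_u)_{u\le s}$ and satisfies $WL^2(\mathcal G_s)\subset L^2(\mathcal G_s)$. Write $\mathbb E_s=\mathbb E[\,\cdot\,|\mathcal G_s]$. By minimality, $\mathcal G_s$ is generated by those site variables and $WL^2(\mathcal G_s)$. This gives two facts that we use repeatedly.

- The variables $Wu$ with $\mathbb E_su=0$ are jointly independent of $\mathcal G_s$ and the site variables.
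- The projection $\mathbb E_s$ commutes with $W$ and $W^*$. In particular, $\phi_s$ is $\mathcal G_s$-measurable.

> **Lemma 1.** The empirical law of the coordinates of any finite list of the vectors $\mathbf b$, $\mathbf B(t)$, $\boldsymbol\phi(t)$, $\mathbf m_s(t)$, $\mathbf J\mathbf m_s(t)$ converges in probability to the joint law of $b$, $B_t$, $\phi_t$, $\mathbb E_s\phi_t$, $\mathcal J\mathbb E_s\phi_t$. Empirical second moments converge in $L^1$. Here $s=-1$ corresponds to $\mathbf m_-$. The map $s\mapsto\mathbb E_s\phi_t$ is continuous from $[-1,\infty)$ to $H$.

Products of causal kernels are understood as $(AB)(t,u)=\int_u^tA(t,w)B(w,u)\,dw$. The bare response of a unit is

$$
\rho_0(t,u)=f'(x_t)\exp\Big(-\int_u^tV'(x_w)\,dw\Big)\in[0,e^{-(t-u)}].
$$

> **Lemma 2.** We have $W^*\phi_t=g\int_0^tS(t,u)\phi_u\,du$. Hence, with $\kappa=\eta g^2S$ and the Gaussian field $z_t=gW\phi_t$,
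> $$
> dx_t=\Big[-V(x_t)+b+z_t+\int_0^t\kappa(t,u)\phi_u\,du\Big]dt+\sigma\,dB_t .
> \tag{3}
> $$
> The derivative of $\phi_t$ with respect to $z_u$ in this equation is $\rho(t,u)$, where $\rho=\sum_{j\ge0}\rho_0(\kappa\rho_0)^j$. Moreover,
> $$
> S=\mathbb E\rho,\qquad 0\le\rho(t,u)\le e^{-(1-2g\sqrt\eta)(t-u)} .
> \tag{4}
> $$

The proofs are in Appendices A and B. Since $V'\ge1$ and $C_0<\infty$, we also have $\sup_t\|x_t\|<\infty$. It follows that $t\mapsto\phi_t$ is uniformly continuous in $H$.

## III. One-sided linear equivalence

Expanding the resolvent of a linear network writes its variance as a sum over chains of units through which noise propagates. We show that the corresponding sum is a lower bound for the variance of the nonlinear network, whether or not it is stationary.

Fix $s\ge0$. The site-specific response is the random kernel $r(t,u)=\mathbb E_s\rho(t,u)$. Let $r_1,r_2,\dots$ be independent copies of $r$, restricted to times in $[s,\infty)$, and set

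$$
k_n=r_1r_2\cdots r_n,\qquad A_n(t)=g^{2n}\,\mathbb E\int_s^tk_n(t,u)^2\,du .
$$

> **Lemma 3 (sum rule).** For all $0\le s\le t$,
> $$
> \sum_{n\ge1}A_n(t)\le A:=g^2C_0/\sigma^2 .
> \tag{5}
> $$

*Proof.* Let $\delta\phi_u=\phi_u-\mathbb E_s\phi_u$. Given $\mathcal G_s$, Eq. (3) expresses $\phi$ as a Lipschitz functional of two Gaussian inputs, namely $gW\delta\phi$ and the increments of $B$ after $s$. These inputs are independent of each other and of $\mathcal G_s$.

The variance of a Gaussian functional is at least that of its linear part, whose coefficients are its mean derivatives. Let $\lambda$ be a finite measure on $[s,t]$, and write $(\lambda r)(u)=\int\lambda(dw)\,r(w,u)$. Then

$$
\Big\|\int\delta\phi\,d\lambda\Big\|^2\ge\sigma^2\,\mathbb E\int_s^t(\lambda r)(u)^2du+g^2\,\mathbb E\Big\|\int_s^t(\lambda r)(u)\,\delta\phi_u\,du\Big\|^2 .
$$

In the last norm the kernel $r$ is held fixed, and it is averaged afterward.

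Put $Y_0=\|\delta\phi_t\|^2$ and $Y_n=g^{2n}\mathbb E\|\int k_n(t,u)\delta\phi_u\,du\|^2$. Applying the inequality to a point mass at $t$ and to $\lambda=k_n(t,u)\,du$ gives $Y_n\ge(\sigma^2/g^2)A_{n+1}(t)+Y_{n+1}$. Summing over $n$ and using $Y_0\le C_0$ proves the lemma. ∎

## IV. Quasi-stationary regimes

We now prove Theorem 1. We consider sequences of pairs $(t,\tau)$, with $t$ drawn from $(t_n)$, along which $\tau\to\infty$, $t-\tau\to\infty$, and

$$
\iint_{-\tau<u'<u<\tau}\big|S(t+u,t+u')-S_\star(u-u')\big|\to0,\qquad Q_{t-\tau}(t+u,t+u')\to q
\tag{6}
$$

for all fixed $u,u'$. Any sequence $\tau\to\infty$ has these properties once the accompanying indices $n$ are large enough. This follows from Eqs. (2) and (4) and uniform continuity. It therefore suffices to prove the claims along a subsequence of each such sequence. Limits in this section are taken in that sense.

Set $\mathcal G=\mathcal G_{t-\tau}$, $m_u=\mathbb E_{t-\tau}\phi_u$, $\delta\phi_u=\phi_u-m_u$, and $m=m_t$. Equation (6) gives $\|m_{t+u}-m\|\to0$ for fixed $u$.

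The covariance of $\delta\phi$ converges to $D=C_\star-q$, extended evenly. For fixed $\ell>0$,

$$
|\langle\delta\phi_t,\delta\phi_{t-\ell}\rangle|=|\langle\mathbb E_{t-\ell}\phi_t-m,\phi_{t-\ell}\rangle|\le C_0^{1/2}\big[Q_{t-\ell}(t,t)-Q_{t-\tau}(t,t)\big]^{1/2}.
$$

Hence $D(\ell)\to0$ as $\ell\to\infty$.

### A. Reduction to a stationary unit

**Total response.** By Jensen's inequality and Fatou's lemma, Eq. (5) implies $g^{2n}\int(S_\star^{*n})^2\le A$. By Cauchy–Schwarz, $(g\int e^{-\alpha u}S_\star)^n\le(A/2\alpha)^{1/2}$ for all $n$ and all $\alpha>0$. Thus $g\chi\le1$. The kernel $\kappa_\star=\eta g^2S_\star$ therefore has mass

$$
v=\eta g^2\chi\le\eta g<1 .
$$

**The reference unit.** Let $z^\star$ be a centered stationary Gaussian process with covariance $g^2D$, independent of a two-sided Brownian motion $B$. For $y\in\mathbb R$, consider

$$
dx_u=\big[-V(x_u)+y+z^\star_u+(\kappa_\star*\phi)_u\big]du+\sigma\,dB_u,\qquad\phi=f(x).
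\tag{7}
$$

Let $p(u)=e^{-u}\mathbf 1_{u\ge0}$. Since $V'\ge1$ and $f'\le1$, a change $\delta h$ in the total input changes $x$ and $\phi$ by at most $p*|\delta h|$. The feedback is therefore a contraction with ratio $v$. Equation (7) has a unique solution $(x^y,\phi^y)$ bounded in $L^2$, and this solution is a stationary functional of $(z^\star,dB)$.

Its response $\rho^y$ is given by the series of Lemma 2 with kernel $\kappa_\star$. It is dominated by

$$
\rho_+=\sum_{j\ge0}p*(\kappa_\star*p)^{*j},
$$

which is bounded and has mass $1/(1-v)$. Define

$$
M(y)=\mathbb E\phi_0^y,\qquad r_\star(u|y)=\mathbb E\rho^y(u,0),\qquad\text{so that}\quad M'(y)=\int_0^\infty r_\star(u|y)\,du .
$$

Give causal kernels the submultiplicative norm $|F|_1=\int_0^\infty\sup_w|F(w,w-u)|\,du$. Pathwise, $|x^y-x^{y'}|\le|y-y'|/(1-v)$. Hence the bare response, and then $\rho^y$, is Lipschitz in $y$ in this norm. It follows that $M'$ is bounded and Lipschitz.

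**Comparison with the network.** Set $y=b+\mathcal Jm-vm$. This variable is $\mathcal G$-measurable and bounded in $H$. By Lemma 2, the input to the unit at time $w$ is

$$
b+\mathcal J\phi_w=b+\mathcal Jm_w+gW\delta\phi_w+\int_{t-\tau}^w\kappa(w,u)\,\delta\phi_u\,du .
$$

Equation (6) allows us to replace $\kappa$ by $\kappa_\star$. Since $\kappa_\star$ is integrable and $m_{t+u}-m\to0$, this input equals

$$
y+gW\delta\phi_w+(\kappa_\star*\phi)_w ,
$$

up to an error whose norm tends to zero when integrated over any fixed window around $t$. Here $\phi_u=0$ for $u<0$.

The process $gW\delta\phi$ is Gaussian and independent of $\mathcal G$ and $B$, and its covariance tends to $g^2D$. On an enlarged space, we couple it to a copy of $z^\star$ with the same independence, so that the difference vanishes in mean square on fixed windows. We drive Eq. (7) with $B$ after time $t-\tau$ and with fresh noise before it. The contraction estimate gives

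$$
\|x_w-x_w^y\|\le\int_{w-L}^w\rho_+(w-u)\,\|\text{input error at }u\|\,du+o_L(1),
$$

where the last term accounts for times before $w-L$ and vanishes uniformly as $L\to\infty$.

Thus $x-x^y\to0$ on fixed windows around $t$. At bounded lags, the series for $\rho$ converges uniformly and depends continuously on $x$ and $\kappa$, so $\rho-\rho^y\to0$ as well. Conditioning on $\mathcal G$ gives

$$
\|m-M(y)\|\to0,\qquad\|r(t+u,t+u')-r_\star(u-u'|y)\|\to0 .
\tag{8}
$$

Pass to a subsequence along which the law of $y$ converges to some $\nu$. Taking expectations in Eq. (8) gives

$$
S_\star(u)=\int r_\star(u|y)\,d\nu(y),\qquad\chi=\int M'\,d\nu .
\tag{9}
$$

**The sum rule in frequency.** Let $\hat r_\star$ be the Fourier transform of $r_\star$, and set

$$
\Gamma(\omega)=g^2\int|\hat r_\star(\omega|y)|^2\,d\nu(y).
$$

By Eq. (8), the chain $k_n$ converges at bounded lags to the convolution of $n$ kernels $r_\star(\cdot|y_j)$, with independent $y_j\sim\nu$. Fatou's lemma and Plancherel's theorem turn Eq. (5) into

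$$
\int\frac{d\omega}{2\pi}\sum_{n\ge1}\Gamma(\omega)^n\le A .
\tag{10}
$$

Since $\Gamma$ is continuous, $\Gamma(0)=g^2\int M'^2\,d\nu\le1$.

### B. Exponential tail of the response

So far, marginal stability, $\Gamma(0)=1$, remains possible. It requires a singularity of $\Gamma$ at $\omega=0$, and hence a heavy tail in the response. We show that such a tail reproduces itself with gain at most $\eta$, and therefore cannot be sustained.

Consider the reference unit with $y\sim\nu$, and drop the superscript $y$. Define

$$
\chi^+_\ell=\int_\ell^\infty\rho(w,\ell)\,dw,\qquad\chi^-=\int_{-\infty}^0\rho(0,u)\,du .
$$

Both are bounded by $1/(1-v)$, and both have conditional mean $M'(y)$ given $y$.

A stationary Gaussian process whose covariance tends to zero is mixing [18]. Since $D(\ell)\to0$, the pair $(z^\star,dB)$ is mixing. Therefore $g^2\,\mathbb E\chi^+_\ell\chi^-\to\Gamma(0)\le1$ as $\ell\to\infty$. Choose $\ell_0$ such that

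$$
\eta g^2\,\mathbb E\chi^+_\ell\chi^-\le\eta':=\frac{1+\eta}2<1\qquad(\ell\ge\ell_0).
\tag{11}
$$

Let $\theta(u)=e^{\varepsilon\min(u,\Lambda)}$ and $X_\Lambda=\int(\theta-1)S_\star$. Write $F^\theta$ for a kernel $F$ multiplied by $\theta$ of its lag. The weight is submultiplicative and all kernels are nonnegative, so

$$
\rho^\theta\le\sum_{j\ge0}\rho_0^\theta\big(\kappa_\star^\theta\rho_0^\theta\big)^j .
$$

For $\varepsilon\le1/2$, we have $|\rho_0^\theta-\rho_0|_1\le2\varepsilon$ and $|\kappa_\star^\theta-\kappa_\star|_1=\eta g^2X_\Lambda$. Since $v<1$, the series can be Taylor expanded whenever $\varepsilon$ and $X_\Lambda$ are below a fixed constant. It equals

$$
\rho+\rho\,(\kappa_\star^\theta-\kappa_\star)\,\rho+O(\varepsilon+X_\Lambda^2),
$$

with a deterministic error bound in $|\cdot|_1$.

Integrate over the lag and take expectations. Equation (9) and stationarity give

$$
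\begin{aligned}
X_\Lambda&\le\eta g^2\int_0^\infty(\theta(\ell)-1)\,S_\star(\ell)\,\mathbb E\chi_\ell^+\chi^-\,d\ell+K(\varepsilon+X_\Lambda^2)\\
&\le\eta'X_\Lambda+K(\varepsilon+X_\Lambda^2).
\end{aligned}
$$

The second line uses Eq. (11) and absorbs the lags $\ell<\ell_0$ into $K\varepsilon$.

The function $\Lambda\mapsto X_\Lambda$ is continuous and vanishes at $\Lambda=0$. For small $\varepsilon$, the inequality prevents it from reaching $2K\varepsilon/(1-\eta')$. Letting $\Lambda\to\infty$ proves part (b).

### C. Strict stability

We have $|\hat r_\star(\omega|y)-M'(y)|\le|\omega|\int u\,r_\star(u|y)\,du$. Together with Eq. (9), this gives

$$
\Gamma(0)-\Gamma(\omega)\le\frac{2g^2|\omega|}{1-v}\int_0^\infty uS_\star(u)\,du ,
$$

and the integral is finite by part (b). If $\Gamma(0)=1$, the integrand of Eq. (10) would be at least a constant times $1/|\omega|$ near zero, which is not integrable. Therefore $\Gamma(0)<1$. Together with Eq. (8) and Lemma 1, this proves part (c).

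### D. Loss of memory

It remains to show that a strictly stable pattern cannot depend on the history. Write

$$
y=b+gWm+\eta g\,a,\qquad a=W^*m-g\chi m .
$$

The term $a$ is the reaction from the remote past, about which we have assumed nothing. By the preceding subsections, there are $\gamma>0$ and errors $\zeta\to0$ such that

$$
\|m-M(y)\|\le\zeta,\qquad|\mathbb EM'(y)-\chi|\le\zeta,\qquad g\|M'(y)\|\le1-2\gamma .
$$

For $s\in[-1,t-\tau]$, write $\check u=u-\mathbb E_su$ and $d=d(s)=\|\check m\|$. We claim that there is $d_0>0$, independent of $s$, $t$, and $\tau$, such that

$$
d\le d_0\quad\Longrightarrow\quad d\le K\zeta .
\tag{12}
$$

**Linearization.** We have $\check y=gW\check m+\eta g\check a$ and $\|\check a\|\le2d$, so $\|\check y\|\le3gd$. Let $\beta=M'(\mathbb E_sy)$. This variable is bounded and $\mathcal G_s$-measurable, and $\|\beta-M'(y)\|\le Kd$. For small $d_0$, it follows that $g\|\beta\|\le1-\gamma$. Taylor's theorem gives

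$$
\check m=g\beta\,W\check m+\eta g\beta\,\check a+\check\xi+O(\zeta),\qquad|\xi|\le K\min(|\check y|,\check y^2),
\tag{13}
$$

where $O(\cdot)$ refers to the norm of $H$.

**The remote reaction is negligible.** We apply $W^*$ to each term of Eq. (13). Since $W^*$ commutes with $\mathbb E_s$, it suffices to test against $Wu$ with $\mathbb E_su=0$. Such variables, together with $W\check m$, are independent of $\beta$. Therefore

$$
W^*(\beta\,W\check m)=(\mathbb E\beta)\,\check m,\qquad\|W^*(\beta\check a)\|\le\|\beta\|\,\|\check a\| .
$$

Because $Wu$ is Gaussian and $|\xi|\le K|\check y|^{3/2}$, Hölder's inequality gives

$$
\|W^*\check\xi\|\le\|W^*\xi\|\le K\|\xi\|_{L^{4/3}}\le Kd^{3/2}.
$$

Now use $\check a=W^*\check m-g\chi\check m$ and $|\mathbb E\beta-\chi|\le Kd+\zeta$. We obtain $\|\check a\|\le\eta(1-\gamma)\|\check a\|+K(d^{3/2}+\zeta)$, and hence

$$
\|\check a\|\le K(d^{3/2}+\zeta).
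$$

**Contraction.** The function $\min(|x|,x^2)$ is 2-Lipschitz, so $|\xi|\le K[(W\check m)^2+|\check a|]$. This gives $\|\xi\|\le K(d^{3/2}+\zeta)$. By independence, $\|\beta\,W\check m\|=\|\beta\|\,d$. Equation (13) therefore yields

$$
d\le(1-\gamma)d+K(d^{3/2}+\zeta),
$$

which proves Eq. (12) after decreasing $d_0$.

**Continuity.** By Lemma 1, $d(s)$ is continuous, and $d(t-\tau)=0$. Once $K\zeta<d_0$, Eq. (12) prevents $d$ from reaching $d_0$ as $s$ decreases to $-1$. Hence

$$
Q_{t-\tau}(t,t)-Q_-(t,t)=d(-1)^2\to0 .
$$

Under sign-flip symmetry, $\mathbf m_-=0$. This proves part (a) and completes the proof of Theorem 1. ∎

## V. Forgetting without stationarity

We now prove Theorem 2. Fourier analysis is unavailable, and the divergence of $\int d\omega/|\omega|$ is replaced by that of the harmonic series.

Let $c=1-2g\sqrt\eta>0$. Fix $s\ge0$, and put $\mu_t=\mathbb E_s\phi_t-\mathbb E_{-1}\phi_t$. Then

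$$
Q_s(t,t)-Q_-(t,t)=\|\mu_t\|^2,\qquad C(t,s)-Q_-(t,s)=\langle\mu_t,\phi_s\rangle .
$$

It suffices to show that $\|\mu_t\|$ decays exponentially in $t-s$.

**Memory propagates along the same chains as noise.** Split the field in Eq. (3) into three independent Gaussian processes,

$$
z=gW\mathbb E_{-1}\phi+gW\mu+gW(\phi-\mathbb E_s\phi).
$$

Given $\mathcal G_{-1}$, the variable $\mathbb E_s\phi_t$ is a function of the independent inputs $gW\mu$, $(dB_u)_{0\le u\le s}$, and $x_0$. Its derivatives in the first two are $r(t,u)$ and $\sigma r(t,u)$. By Eq. (4), it is $e^{-ct}$-Lipschitz in $x_0$.

Apply the Efron–Stein inequality to these three inputs and the Gaussian Poincaré inequality to the first two. Bound all contributions from times before $s$ using Eq. (4). For a positive measure $\lambda$ on $[s,t]$, the result is

$$
\Big\|\int\mu\,d\lambda\Big\|\le g\Big(\mathbb E\Big\|\int_s^t(\lambda r)(u)\,\mu_u\,du\Big\|^2\Big)^{1/2}+K\int e^{-c(u-s)}\lambda(du).
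$$

Equation (4) also gives $k_n(t,t-\ell)\le\ell^{n-1}e^{-c\ell}/(n-1)!$. Iterating as in Lemma 3, we find, for every $n$,

$$
\|\mu_t\|\le g^n\Big(\mathbb E\Big[\int_s^tk_n(t,u)\,\|\mu_u\|\,du\Big]^2\Big)^{1/2}+K_ne^{-c(t-s)/2}.
\tag{14}
$$

**Some chain of bounded length is contracting.** Choose $L\ge1$ with $(2g/c)e^{-cL/4}\le1/4$, and let $\varepsilon\le c/4$. Long lags then contribute little,

$$
g^n\int_{\ell\ge Ln}k_n(t,t-\ell)\,e^{\varepsilon\ell}\,d\ell\le(2g/c)^ne^{-cLn/4}\le\tfrac14 .
$$

Let $P_T=\sup_{s\le u\le T}e^{\varepsilon(u-s)}\|\mu_u\|$. Applying Cauchy–Schwarz to the lags below $Ln$ in Eq. (14) gives, for $t\le T$,

$$
e^{\varepsilon(t-s)}\|\mu_t\|\le\Big(e^{\varepsilon Ln}\sqrt{LnA_n(t)}+\tfrac14\Big)P_T+K_n .
\tag{15}
$$

Choose $n_0$ with $\sum_{n\le n_0}1/n\ge64LA$. By the sum rule, for each $t$ there is an $n\le n_0$ with $LnA_n(t)\le1/64$. Decrease $\varepsilon$ so that $e^{\varepsilon Ln_0}\le2$. For that $n$, the prefactor in Eq. (15) is at most $1/2$.

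Hence $P_T\le2\max_{n\le n_0}K_n$ for all $T$. None of the constants depends on $s$, which proves Theorem 2. ∎

## VI. Discussion

**Relation to earlier arguments.** Excluding a glass through a divergent frequency integral is the idea of Refs. [6,7]. The linear network with site-specific transfer functions, and its stability condition, are those of Refs. [13,14]. For symmetric couplings, the bound $\Gamma(0)\le1$ is Plefka's condition [19]. The continuity argument of Sec. IV D adapts an idea of Huang and Sellke [20], who perturb the noise gradually to show that spherical Langevin dynamics does not find stable wells.

**The role of nonreciprocity.** Slow fluctuations circulate through the network with gain $\Gamma(0)$, whereas a slow response circulates with gain $\eta\Gamma(0)$. At $\eta=1$ the two become marginal together. The response can then acquire a heavy tail that keeps Eq. (10) finite, as predicted in Ref. [3]. For $\eta<1$, noise holds the first gain at or below one, so the second stays strictly below one. This is Eq. (11), the only step in the proof of Theorem 1 that fails at $\eta=1$.

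**What is not proved.** Theorem 1 falls short of the full prediction in two ways.

First, we do not show that quasi-stationary sequences exist. For $4\eta g^2\ge1$, our results leave open a glass whose two-time functions or trial averages keep changing on timescales of order one at all late times. Such a state would differ from the glasses of Refs. [3,4].

Second, for $\eta g\ge1$ the reaction term may make individual units bistable, and the contraction in Sec. IV A fails. Double-well potentials and Ising spins are excluded for the same reason.

Both theorems take $N\to\infty$ first and say nothing about times that grow with $N$. Finally, we have proved a lower bound on the trace of the covariance matrix. The elementwise ansatz of Refs. [13,14] is neither used nor established here.

## Appendix A: Proof of Lemma 1

**Programs.** Let $\mathbf Z=\mathbf J/g$. A *program* is a finite list of vectors. It begins with square-integrable functions of the site variables. Each later vector is either a coordinatewise Lipschitz function of earlier vectors or $\mathbf Z$ times an earlier vector. Its *values* in $H$ are obtained by the same operations, with $W+\eta W^*$ in place of $\mathbf Z$.

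We show by induction that the empirical law of a program converges to the law of its values, in probability, in the quadratic Wasserstein distance. The method is Gaussian conditioning [16,17]. Only a multiplication $\mathbf Z\mathbf u$ requires an argument.

Let $\mathbf u_1,\dots,\mathbf u_k$ be the vectors multiplied so far. Inductively, all values so far are functions of the site variables and $Wu_1,\dots,Wu_k$. By linearity, we may assume that the values $u_1,\dots,u_k,u$ are orthonormal. A vector with value zero can be discarded, since $\|\mathbf Z\|$ is bounded in probability.

Conditioning on the program so far reveals only $\mathbf Z\mathbf u_1,\dots,\mathbf Z\mathbf u_k$. The law of $\mathbf Z$ is invariant under orthogonal conjugation, so in a suitable basis this reveals $k$ columns. Gaussian regression then gives

$$
\mathbf Z\mathbf u=\eta\sum_{j\le k}\frac{\mathbf u\cdot\mathbf Z\mathbf u_j}{N}\,\mathbf u_j+\mathbf n+o_{\mathbb P}(\sqrt N),
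$$

where $\mathbf n$ is a fresh standard Gaussian vector and the error is in Euclidean norm.

In $H$, the variable $Wu$ is a standard Gaussian independent of all earlier values. Also, $u\perp Ww$ whenever $w\perp u_1,\dots,u_k$, so $W^*u=\sum_j\langle u,Wu_j\rangle u_j$. Finally, $\langle u,W^*u_j\rangle=\langle Wu,u_j\rangle=0$. The two expressions for the product therefore agree, which completes the induction.

The mean square of each vector is bounded by a polynomial in $\|\mathbf Z\|$ times an i.i.d. average of integrable variables independent of $\mathbf Z$. It is thus uniformly integrable, and second moments converge in $L^1$.

**Continuous time.** An Euler scheme for Eq. (1) is a program. Its normalized mean square error vanishes with the step size, uniformly in $N$. This follows from Grönwall's inequality and $\sup_N\mathbb Ee^{K\|\mathbf J\|}<\infty$. The same estimate holds in $H$.

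**Conditional means.** Run $k$ trials that share the noise up to time $s$ and use independent continuations. At finite $N$, their average is within $O(k^{-1/2})$ of $\mathbf m_s(t)$ in normalized root mean square. It suffices to show that the corresponding trials in $H$ are conditionally i.i.d. given $\mathcal G_s$.

Let $\mathcal A_0^j$ be generated by $\mathcal G_s$ and the $j$th continuation. Let $\mathcal A^j_{l+1}$ be generated by $\mathcal A_0^j$ and $W(L^2(\mathcal A_l^j)\ominus L^2(\mathcal G_s))$. Trial $j$ is measurable with respect to $\bigvee_l\mathcal A_l^j$.

The fields $\mathcal A_0^j$ are conditionally independent given $\mathcal G_s$. Suppose the same holds at level $l$. Then the spaces $L^2(\mathcal A_l^j)\ominus L^2(\mathcal G_s)$ are mutually orthogonal. Their images under $W$ are therefore independent of each other, of $\mathcal G_s$, and of the site variables. Conditional independence thus holds at level $l+1$. The construction is identical for each $j$, so the conditional laws agree.

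**Continuity in $s$.** Resample the noise on $[s,s']$. By Grönwall's inequality, the normalized mean square change in $\boldsymbol\phi(t)$ tends to zero with $s'-s$, uniformly in $N$. This includes intervals in $[-1,0]$, where resampling changes $x(0)$ by $o(1)$ in $L^2$. By Jensen's inequality, this change bounds $\|\mathbb E_{s'}\phi_t-\mathbb E_s\phi_t\|^2$. ∎

## Appendix B: Proof of Lemma 2

Given $x$, define $\rho$ as the increasing limit of the iteration

$$
\rho\mapsto\rho_0+\eta g^2\rho_0(\mathbb E\rho)\rho ,
$$

started from $\rho_0$. At lag $\ell$, the iterates are bounded by the solution of $P=p+\eta g^2\,p*P*P$, where $p(\ell)=e^{-\ell}$. In terms of the Catalan numbers $\mathrm{Cat}_j\le4^j$,

$$
P(\ell)=e^{-\ell}\sum_{j\ge0}\mathrm{Cat}_j\frac{(\eta g^2\ell^2)^j}{(2j)!}\le e^{-(1-2g\sqrt\eta)\ell}.
$$

Set $R=\mathbb E\rho$. Let $(\tilde x,\tilde\phi)$ solve Eq. (3) with kernel $\eta g^2R$, driven by the same $z=gW\phi$ and the same site variables. Let $\tilde\rho$ be its derivative with respect to $z$. Gaussian integration by parts gives

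$$
W^*\tilde\phi_t=g\int_0^t\mathbb E\tilde\rho(t,u)\,\phi_u\,du .
$$

Put $\epsilon_t=W^*\phi_t-g\int_0^tR(t,u)\phi_u\,du$. Then $x$ solves the equation for $\tilde x$ with the additional input $\eta g\epsilon_t$. On any bounded time interval, it follows that

$$
\sup_{u\le t}\|x_u-\tilde x_u\|\le K\int_0^t\|\epsilon_u\|\,du .
$$

Since $f'$ and $V'$ are Lipschitz, the same bound holds for $\mathbb E|\rho(t,u)-\tilde\rho(t,u)|$. Therefore

$$
\|\epsilon_t\|\le\|\phi_t-\tilde\phi_t\|+K\sup_{u\le t}\mathbb E|\rho(t,u)-\tilde\rho(t,u)|\le K\int_0^t\|\epsilon_u\|\,du .
$$

Grönwall's inequality gives $\epsilon=0$, so $x=\tilde x$ and $\rho=\tilde\rho$. Finally, integration by parts in $B$ gives $\langle\phi_t,B_u-B_0\rangle=\sigma\int_0^uR(t,u')\,du'$. By Lemma 1, $S=R$. ∎
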